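# On the abundance of union-free generic sets of partial orders and the complexity of their enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ufg depth of a partial order is a normalized sum over the union-free generic (ufg) subsets of a sample. Subsets of a ufg set need not be ufg, and the connectedness property of Schollmeyer and Blocher guarantees only one ufg subset of each size. We prove that every ufg set with $m$ members has at least $2^{(1-o(1))m/\log_2 m}$ ufg subsets, and that some have at most $2^{(2+o(1))m/\log_2 m}$. We then determine the complexity of enumerating the ufg subsets of a sample. Measured in the combined size of input and output, this problem is polynomially equivalent to deciding whether a graph with $v$ vertices has a clique of a given size $k\le\log_2 v\cdot\log_2\log_2 v$.

## 1 Introduction

Blocher et al. (2023) transferred the simplicial depth to data that are partial orders. They replaced the convex hull by a closure operator from formal concept analysis (Blocher et al., 2022), and simplices by *union-free generic* (ufg) sets. Computing the depth from its definition means enumerating the ufg subsets of a sample. For this purpose Schollmeyer and Blocher (2023) studied the *connectedness property*: every ufg set of size $m\ge3$ contains one of size $m-1$. Their proof was corrected in Blocher et al. (2024). The property allows ufg sets to be grown one member at a time.

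Connectedness leaves two questions open. The first is how much of the heredity of simplices survives for partial orders. Iterating the property gives only $m-1$ ufg subsets, whereas a simplex with $m$ vertices has about $2^m$ faces. The second is whether the enumeration can be made efficient when its output is small. Our aim is to answer both. The least possible number of ufg subsets is $2^{\Theta(m/\log m)}$ (Theorem 1), and the enumeration is equivalent to finding cliques of size $\log v\log\log v$ (Theorem 2). We know of no published result on either question beyond connectedness.

Apart from trivial cases, ufg sets are the proper premises of formal concept analysis (Ganter and Wille, 2012) and the Carathéodory independent sets of abstract convexity (van de Vel, 1993). For an explicitly given formal context, proper premises can be found by hypergraph dualization (Ryssel et al., 2014). This takes time $L^{o(\log L)}$ in the total size $L$ (Fredman and Khachiyan, 1996; see arXiv:2612.11633 for a recent improvement). These bounds do not apply here, because the context of all partial orders is exponentially large and is given only implicitly.

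We use several known ideas. Testing a set by choosing one distinguishing pair per member is due to Blocher et al. (2023). Sorting pairs into dyadic classes is in the spirit of Valiant's (1977) depth reduction, and encoding down-sets by chains goes back to Dilworth (1950). Cliques of logarithmic size were considered by Papadimitriou and Yannakakis (1996).

Section 2 collects the basic facts on ufg sets. Section 3 states and proves the abundance property, and Section 4 treats the enumeration problem.

## 2 Preliminaries: Partial orders and union-free generic sets

All logarithms are to base 2. Let $\mathcal P$ be the set of partial orders (posets) on a set of $n$ *items*. We view a poset as a reflexive, antisymmetric and transitive set of pairs. A *sample* is a subset of $\mathcal P$, and its elements are its *members*.

**Definition 1 (Hull and ufg set).** Put $\gamma(\emptyset)=\emptyset$ and, for nonempty $S\subseteq\mathcal P$,
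$$\gamma(S)=\Big\{q\in\mathcal P \;\Big|\; \bigcap S\subseteq q\subseteq\bigcup S\Big\}.$$
The set $S$ is **ufg** if $S\subsetneq\gamma(S)$ and $\gamma(S)$ is not a union of hulls of proper subsets of $S$. We write $u(S)$ for the number of ufg subsets of $S$.

**Definition 2 (Distinguishing pair and witness).** Let $|S|\ge2$, $q\in\gamma(S)$ and $p\in S$. A **distinguishing pair** of $p$ is a pair of items of one of two kinds:

- a **positive pair** lies in $q$ and in $p$, but in no other member of $S$;
- a **negative pair** lies neither in $q$ nor in $p$, but in every other member of $S$.

We call $q$ a **witness** of $S$ if every member has a distinguishing pair.

The next lemma restates Lemmas 1 and 2 of Schollmeyer and Blocher (2023).

**Lemma 1.** *In Definition 2, $p$ has a distinguishing pair if and only if $q\notin\gamma(S\setminus\{p\})$. A set is ufg if and only if it has at least two members and a witness. Hence every inclusion-minimal set whose hull contains a given poset is ufg or a singleton.*

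*Proof.* A positive pair exists exactly when $q\not\subseteq\bigcup(S\setminus\{p\})$. A negative pair exists exactly when $\bigcap(S\setminus\{p\})\not\subseteq q$. Since $\gamma$ is isotone, a witness is therefore an element of $\gamma(S)$ outside the hulls of all proper subsets. For $|S|\ge2$ such an element is not in $S$. Sets with at most one member equal their hulls. ∎

A **base** of $S$ is an inclusion-minimal nonempty subset $S_0$ with $\bigcap S_0=\bigcap S$.

**Lemma 2.** *Let $S$ be ufg with witness $q$ and base $S_0$. Every subset of $S_0$ with at least two members is ufg, and every $p\in S\setminus S_0$ has a positive pair.*

*Proof.* Let $T\subseteq S_0$ with $|T|\ge2$. By minimality, each $p\in T$ misses a pair that lies in all other members of $S_0$. Thus $\bigcap T$ is a witness of $T$. For $p\notin S_0$ we have $\bigcap(S\setminus\{p\})=\bigcap S\subseteq q$, so $p$ has no negative pair. ∎

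For completeness we include a short proof of connectedness.

**Lemma 3 (Blocher et al., 2024).** *Every ufg set $S$ of size $m\ge3$ has a ufg subset of size $m-1$.*

*Proof.* Take an inclusion-minimal witness $q$. If $q=\bigcap S$, there are no positive pairs, so $S$ is its own base and Lemma 2 applies.

Otherwise some covering pair $e$ of $q$ lies outside $\bigcap S$. The poset $q'=q\setminus\{e\}$ belongs to $\gamma(S)$, and it keeps every distinguishing pair other than $e$. As $q'$ is not a witness, exactly one member $p$ is left without a distinguishing pair. By Lemma 1, $q'$ is a witness of $S\setminus\{p\}$. ∎

## 3 The abundance property

We first state the result. We then prepare the two bounds and finally prove them.

### 3.1 Statement of the first main theorem

For $m\ge2$, let $f(m)$ be the minimum of $u(S)$ over all ufg sets $S$ with $m$ members, on any number of items.

**Theorem 1 (Abundance of ufg sets).**
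$$2^{\,m/(\log m+2)}-m-1\;\le\; f(m)\;\le\; 2^{(2+o(1))\,m/\log m}.$$

We do not determine the constant in the exponent beyond this factor of two.

### 3.2 Preparatory definitions and lemmas

Let $S$ be ufg with witness $q$. Suppose that a positive pair $(a_p,b_p)$ has been fixed for each $p$ in some set $T\subseteq S$. Define
$$p\prec p' \iff (b_p,a_{p'})\in q .$$
Since $a_p\ne b_p$ and $q$ is a poset, $\prec$ is a strict partial order on $T$. The next lemma is the main tool for both theorems.

**Lemma 4.** *Let $S_0$ be a base of $S$, and let $2^d\ge u(S)+|S|+1$. If $j\ge0$ is an integer and every chain of $(T,\prec)$ has fewer than $2^{j+1}$ elements, then $|T\cup S_0|\le(j+2)d$.*

*Proof.* Put $I=\bigcap S$. At most $2^d$ subsets of $S$ are ufg or have at most one member. By Lemma 2, $|S_0|\le d$.

For an item $x$, let $\rho(x)$ be the largest size of a chain in $\{p\in T\mid(b_p,x)\in q\}$. Then $\rho$ is nondecreasing along $q$, its values lie in $[0,2^{j+1})$, and $\rho(b_p)\ge\rho(a_p)+1$ for $p\in T$. Put
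$$W_s=\{(x,y)\in q\mid\rho(y)-\rho(x)\ge2^s\}.$$
Note that $W_{j+1}=\emptyset$.

Start with $C_{j+1}=S_0$. For $s=j,\dots,0$, choose an inclusion-minimal set $D_s\subseteq S\setminus C_{s+1}$ such that $C_s=C_{s+1}\cup D_s$ satisfies $W_s\subseteq\bigcup C_s$. This is possible because $q\subseteq\bigcup S$. The fixed positive pairs lie in $W_0$, so $T\cup S_0\subseteq C_0$. It remains to show $|D_s|\le d$.

For $F\subseteq D_s$ define
$$q_F=I\;\cup\; W_{s+1}\;\cup\bigcup_{p\in F}(p\cap W_s).$$
Each set in this union is closed under composition with $I$ on either side. The composite of two pairs of $W_s$ lies in $W_{s+1}$. Thus $q_F$ is transitive, and since $I\subseteq q_F\subseteq q$, it is a poset. Moreover $q_F\in\gamma(C_{s+1}\cup F)$, because $C_{s+1}$ contains $S_0$ and covers $W_{s+1}$.

Choose a minimal $R_F\subseteq C_{s+1}\cup F$ with $q_F\in\gamma(R_F)$. By minimality of $D_s$, each $p\in F$ contains a pair of $W_s$ that lies in no other member of $C_s$. This pair belongs to $q_F$, so $p\in R_F$. Hence $R_F\cap D_s=F$. The $2^{|D_s|}$ sets $R_F$ are therefore distinct, and by Lemma 1 each is ufg or a singleton. This gives $|D_s|\le d$. ∎

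To obtain few ufg subsets, we arrange the members along a line, so that short pairs force long ones by transitivity.

**Definition 3 (Frame).** Let $w\ge2$. Take disjoint sets $A_0,\dots,A_{w-1}$ of *sources* and $B_1,\dots,B_w$ of *targets*, each of size $\Delta$. An element of $A_x$ or $B_x$ has *position* $\pi=x$. An **arc** is a source–target pair $(a,b)$ of positive *length* $\pi(b)-\pi(a)$.

A **frame** has in addition a set of *main indices*, each carrying an interval $[x,y]$, and one *helper index* for each $y\in\{1,\dots,w\}$. Every arc has a set $\omega(a,b)$ of **owners**. This set consists either of one or two main indices with interval $[\pi(a),\pi(b)]$, or of the helper of $\pi(b)$. We require that each of $[0,1]$ and $[w-1,w]$ is the interval of at least two main indices.

**Definition 4 (Layered sample).** Given a frame, take a finite set $K$ of *tags* with a special element $*$. The items are the pairs $(x,c)$, where $x$ is a source or target and $c\in K$. They inherit type and position from $x$.

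Each *tagged arc* $((a,c),(b,c'))$ receives a subset of $\omega(a,b)$ as its owners. We require that it receives all of $\omega(a,b)$ if $c=*$ or $c'=*$, and that every main index is the sole owner of some tagged arc.

Let $o$ be the poset consisting of the diagonal and all pairs of a target item and a source item, in this order, in which the position does not decrease. For every index that owns a tagged arc, form the transitive hull of $o$ and the tagged arcs it owns. These relations make up a **layered sample** $P$. We write $M$ for its set of main members.

Tags other than $*$ are needed only in Section 4.

Positions never decrease along $o$, and they increase strictly along arcs. Hence the transitive hull of $o$ and any set of tagged arcs is a poset. All arcs of one index end at the same position, so no path uses two of them. A member therefore consists of $o$, the tagged arcs it owns, and certain source–source and target–target pairs, which we call **side pairs**. Different indices give different members, and we identify indices with members.

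Because of the tag $*$, side pairs do not depend on tags. For different items we have
$$
\begin{aligned}
((a,c),(a',c'))\in p&\iff p\in\omega(a,b)\text{ for some arc }(a,b)\text{ with }\pi(b)\le\pi(a'),\\
((b',c'),(b,c))\in p&\iff p\in\omega(a,b)\text{ for some arc }(a,b)\text{ with }\pi(b')\le\pi(a).
\end{aligned}\tag{1}
$$

**Lemma 5.** *Let $P$ be a layered sample.*

1. *Every pair outside $o$ is missed by at least two main members.*
2. *Let $E$ be a set of tagged arcs that contains, for each main member, an arc owned by that member alone. Suppose that every tagged arc from a tail of $E$ to a head of $E$ has an owner. Then some ufg subset of $P$ contains $M$.*

*Proof.* If a pair outside $o$ lies in a main member, it determines the left or the right end of that member's interval. So it is missed by all members with interval $[0,1]$ or by all members with interval $[w-1,w]$. This proves the first claim and shows $\bigcap P=o$.

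Let $q$ be the transitive hull of $o\cup E$. For $(x,y)\in q\setminus o$ there is a tagged arc $(\hat a,\hat b)$ from a tail to a head of $E$ with $(x,\hat a),(\hat b,y)\in o$. An owner of this arc contains $(x,y)$. Hence $q\in\gamma(P)$. A minimal subset of $P$ with $q$ in its hull contains $M$, and it is ufg by Lemma 1. ∎

A **pattern** is a pair of maps $(\alpha,\beta)$ from the sources and the targets of the frame, respectively, to $\{1,\dots,w,\infty\}$. There are $(w+1)^{2w\Delta}$ patterns.

**Lemma 6.** *Let $T$ be a ufg subset of a layered sample with $|T|\ge4$. Then there are a pattern $(\alpha,\beta)$ and a set $T^\circ\subseteq T\cap M$ with $|T\setminus T^\circ|\le5w\Delta$ such that:*

1. *every $p\in T^\circ$ belongs to $\omega(a,b)$ for some arc $(a,b)$ of length at least $\max\{\alpha(a),\beta(b)\}$;*
2. *$T$ meets $\omega(a,b)$ for every arc $(a,b)$ of length at least $\alpha(a)+\beta(b)$.*

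*Proof.* Let $q$ be a witness of $T$, so that $o\subseteq q$. Let $\alpha(a)$ be the least length of a tagged arc in $q$ that starts at a copy of $a$. Let $\beta(b)$ be the least length of one that ends at a copy of $b$. The value is $\infty$ if there is no such arc. Let $T^\circ$ consist of the main members of $T$ that have a tagged arc as a positive pair. The first property is immediate.

For the second, take tagged arcs $(\hat a,\hat b_1)$ and $(\hat a_1,\hat b)$ in $q$ that attain $\alpha(a)$ and $\beta(b)$. The assumption on the length gives $(\hat b_1,\hat a_1)\in o$. Thus $(\hat a,\hat b)\in q\subseteq\bigcup T$, and a member containing this pair belongs to $\omega(a,b)$.

It remains to bound $|T\setminus T^\circ|$. A tagged arc has at most two owners, so it is not a negative pair when $|T|\ge4$. Every main member of $T\setminus T^\circ$ is therefore distinguished by a side pair.

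Fix a source $a$ of the frame. For each side pair starting at a copy of $a$, consider the set of members of $T$ that contain it. By (1), these sets form a chain under inclusion. Such a chain contains at most one singleton and at most one complement of a singleton. So these side pairs distinguish at most two members. The same holds for the side pairs ending at the copies of a fixed target. Counting also the helpers, we get $|T\setminus T^\circ|\le4w\Delta+w\le 5w\Delta$. ∎

### 3.3 Proof of the first main theorem

**Lower bound.** Let $S$ be ufg with $m$ members and base $S_0$. By Lemma 2 we may apply Lemma 4 to $T=S\setminus S_0$, with $j=\lfloor\log m\rfloor$ and $d=\log(u(S)+m+1)$. This gives $m\le(\log m+2)d$, as claimed.

**Upper bound.** Let $w$ be large, $\Delta=\lceil\log^2w\rceil$ and $K=\{*\}$. Give every arc whose length is one of $1,2,4,\dots$ a main index of its own, and give all other arcs to the helpers. The resulting layered sample $P$ has
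$$|M|=\Delta^2\sum_{0\le j\le\log w}(w-2^j+1)=(1+o(1))\,w\Delta^2\log w .$$
Every arc has an owner, so by Lemma 5 some ufg subset contains $M$.

Fix a pattern. Call the main member of an arc $(a,b)$ of length $2^j$

- *forced* if $\max\{\alpha(a),\beta(b)\}\le2^{j-1}$;
- *open* if $2^{j-1}<\max\{\alpha(a),\beta(b)\}\le2^j$.

Each value $\alpha(a)$ or $\beta(b)$ lies in $(2^{j-1},2^j]$ for at most one $j$. Each source or target is on at most $\Delta$ arcs of that length. So there are at most $2w\Delta^2$ open members.

By Lemma 6, a ufg set $T$ with this pattern contains all forced members, and every member of $T^\circ$ is forced or open. Thus $T$ consists of the forced members, some open members, and at most $5w\Delta$ further members. Allowing also for sets of size at most three,
$$u(P)\le|P|^3+(w+1)^{2w\Delta}\,(|P|+1)^{5w\Delta}\,2^{2w\Delta^2}=2^{(2+o(1))w\Delta^2}.$$
Since $\log|M|=(1+o(1))\log w$, the exponent is $(2+o(1))|M|/\log|M|$.

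Given $m$, take the least $w$ with $|M|\ge m$. Then $|M|=(1+o(1))m$. By Lemma 3, $P$ has a ufg subset of size exactly $m$, so $f(m)\le u(P)$. ∎

## 4 The enumeration problem

### 4.1 Statement of the second main theorem

We compare two problems.

- **UFG Enumeration.** Given a sample $P$ as a list of $n\times n$ incidence matrices, list all its ufg subsets. We write $L$ for the combined size of input and output.
- **Small Clique.** Given a simple graph with $v\ge4$ vertices and a positive integer $k\le\log v\cdot\log\log v$, decide whether the graph has a clique of size $k$.

**Theorem 2 (Complexity of the enumeration).** *The two problems are polynomially equivalent in the following sense.*

1. *With an oracle for Small Clique, UFG Enumeration can be solved in time $L^{O(1)}$.*
2. *From an instance of Small Clique one can compute, deterministically and in time $v^{O(1)}$, a sample $P$ with $u(P)\le v^{O(1)}$ and a set $M\subseteq P$. The graph has a clique of size $k$ if and only if some ufg subset of $P$ contains $M$.*

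Consequently, ufg sets can be enumerated in output-polynomial time if and only if Small Clique is in P. By padding with isolated vertices, this would make the clique problem fixed-parameter tractable, that is, it would imply FPT = W[1].

Exhaustive search for the cliques gives total time $L^{O(\log L\log\log L)}$. This can be improved to $L^{o(\log L\log\log L)}$ if and only if Small Clique can be solved in time $v^{o(\log v\log\log v)}$.

These statements are unconditional. In particular they do not rest on the Exponential Time Hypothesis, which has recently been reported to be false (cf. MIT Hardness Group et al., 2026).

### 4.2 Preparatory definitions and lemmas

A witness is subject to conditions along arbitrarily long paths, while a clique can express only conditions on pairs. We bridge this gap by attaching to each member a short label that records which other members lie below it.

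For an integer $d\ge1$ put $n_j=\lfloor(j+2)d/2^j\rfloor$ and
$$Z_d=\prod_{j\ge0}\{0,1,\dots,2^{j+1}-1\}^{n_j}.$$
We order $Z_d$ componentwise, and $z<z'$ means $z\le z'$ and $z\ne z'$. Note that
$$\log|Z_d|\le d\sum_{j\ge0}(j+1)(j+2)2^{-j}=16d .$$

**Lemma 7.** *Let $S$, $q$ and $(T,\prec)$ be as in Section 3.2, and let $2^d\ge u(S)+|S|+1$. Then there is a map $z$ from the down-sets of $(T,\prec)$ to $Z_d$ such that $J\subseteq J'\iff z(J)\le z(J')$.*

*Proof.* Partition $T$ into chains by repeatedly removing a longest chain. The union of the removed chains with fewer than $2^{j+1}$ elements contains no chain with $2^{j+1}$ elements. By Lemma 4, this union has at most $(j+2)d$ elements. Hence at most $n_j$ of the chains have a size in $[2^j,2^{j+1})$.

Give each of these chains its own coordinate in the $j$-th factor of $Z_d$. Let $z(J)$ record how many elements $J$ has in each chain, with zeros in unused coordinates. A down-set meets each chain in an initial segment, which proves the claim. ∎

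**Definition 5 (Test graph).** Let $|S|\ge2$, $I=\bigcap S$ and $U=\bigcup S$. The graph $\Gamma(S,d)$ has two kinds of vertices, where $p\in S$ and $z\in Z_d$:

- $(p,+,a,b,z)$, if $(a,b)$ lies in $p$ and in no other member;
- $(p,-,a,b,z)$, if $(a,b)$ lies in every member except $p$.

Two vertices with different members are adjacent if the following conditions hold for both orderings $(p,\sigma,a,b,z)$, $(p',\sigma',a',b',z')$ of them.

- **(E1)** If $\sigma=\sigma'=+$, then $(b,a')\in I\Rightarrow z<z'$, and $z<z'\Rightarrow(a,b')\in U$.
- **(E2)** If $\sigma=+$ and $\sigma'=-$, then $(b,b')\in I\Rightarrow z\le z'$, and $z\le z'\Rightarrow(a',a)\notin I$.

**Lemma 8.** *If $\Gamma(S,d)$ has a clique of size $|S|$, then $S$ is ufg. The converse holds if $2^d\ge u(S)+|S|+1$.*

*Proof.* A clique of size $|S|$ has one vertex for each member. Let $q$ be the transitive hull of $I$ and the pairs of its $+$ vertices. Consider a walk in these generating pairs that uses at least one $+$ pair. Since $I$ is reflexive and transitive, we can write it as
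$$x\;\overset{I}{\to}\;a_1\to b_1\;\overset{I}{\to}\;a_2\to\cdots\to b_t\;\overset{I}{\to}\;y,\qquad t\ge1,\tag{2}$$
where the $(a_i,b_i)$ are $+$ pairs with labels $z_i$.

The member containing $(a_i,b_i)$ is antisymmetric and contains $I$, so $(b_i,a_i)\notin I$. Consecutive $+$ pairs therefore belong to different members, and (E1) gives $z_1<\dots<z_t$. For the same reason no such walk is closed. Thus $q$ is a poset.

We have $(a_1,b_t)\in U$, trivially for $t=1$ and by (E1) otherwise. A member containing this pair also contains $(x,y)$. Hence $q\in\gamma(S)$.

Finally, suppose that the pair $(a',b')$ of a $-$ vertex with label $z'$ lies in $q$. It is not in $I$, so it comes from a walk (2). By (E2) we get $z_1\le z_t\le z'$ and then $(a',a_1)\notin I$, a contradiction. So all chosen pairs are distinguishing, and $q$ is a witness.

Conversely, let $q$ be a witness. Fix one distinguishing pair $(a_p,b_p)$ for each member, and let $T$ be the set of members whose pair is positive. Define down-sets of $(T,\prec)$ by
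$$J_p=\{r\in T\mid r\preceq p\}\quad(p\in T),\qquad J_p=\{r\in T\mid(b_r,b_p)\in q\}\quad(p\notin T).$$
Give $p$ the label $z_p=z(J_p)$ from Lemma 7.

For different $p,p'\in T$, the inequality $z_p<z_{p'}$ is equivalent to $(b_p,a_{p'})\in q$. This gives (E1), because $q$ is transitive and $I\subseteq q\subseteq U$. For $p\in T$ and $p'\notin T$, the inequality $z_p\le z_{p'}$ is equivalent to $(b_p,b_{p'})\in q$. This gives (E2), because $(a_{p'},b_{p'})\notin q$. ∎

For the second part of Theorem 2 the frame of Section 3.3 is not enough. There, a forced arc is already a positive pair of its owner, so the owner has no choice to make. We need a frame in which every main arc is shared by two owners and there are still few ufg sets.

**Lemma 9.** *For every sufficiently large integer $h$, put $m_h=2^{2h+1}h^7$. In time $2^{O(m_h/h)}$ one can compute a frame with $w=2^{h+1}$, at most $m_h$ main indices, and at most $m_h$ sources and targets, which has the following properties.*

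1. *Every main index owns an arc, and every arc not owned by a helper has two owners.*
2. *At least $m_h/4$ main indices have their interval in $[0,w/2]$, and at least $m_h/4$ have it in $[w/2,w]$.*
3. *Every layered sample $P$ over this frame satisfies $u(P)\le2^{O(m_h/h)}$, whatever the set of tags.*

*Proof.* Put $g=h^2$ and $\Delta=2^hg^2$, so that $w\Delta g=m_h/h$.

**The random frame.** For every target $b$ and every $j\in\{0,\dots,h-1\}$ with $x=\pi(b)-2^j\ge0$, create a *group* $G_{b,j}$ of $g$ main indices with interval $[x,\pi(b)]$. Independently for each arc $(a,b)$ with $a\in A_x$, let $\omega(a,b)$ be, with probability $\varepsilon_j=2^{j-h}$, a uniformly random two-element subset of $G_{b,j}$. All remaining arcs go to the helpers.

There are at most $w\Delta gh=m_h$ main indices. The second property holds because $2^j\le w/4$. Let $Y'$ be the number of main indices that own no arc. An index in $G_{b,j}$ owns no arc with probability $(1-2\varepsilon_j/g)^\Delta\le e^{-2g}$. Hence $\mathbb E\,Y'\le m_he^{-2h^2}=o(1)$.

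**Counting the ufg sets.** Fix a pattern $(\alpha,\beta)$ and put
$$X_{x,j}=\{a\in A_x\mid\alpha(a)\le2^j\},\qquad\lambda_{x,j}=\varepsilon_j|X_{x,j}|/g .$$
Then $\lambda_{x,j+1}\ge2\lambda_{x,j}$. Let $j_x$ be the least $j\in\{0,\dots,h-1\}$ with $\lambda_{x,j}\ge1$, or $h$ if there is none.

Let $T$ and $T^\circ$ be as in Lemma 6 with this pattern. For each group $G=G_{b,j}$, with $x=\pi(b)-2^j$, we define a number $N_G$ that bounds the possibilities for $T^\circ\cap G$ or for $T\cap G$.

- **Case i):** $\beta(b)>2^j$. Then $T^\circ\cap G=\emptyset$. Put $N_G=1$.
- **Case ii):** $2^{j-1}<\beta(b)\le2^j$, or both $\beta(b)\le2^{j-1}$ and $j=j_x$. Put $N_G=2^g$.
- **Case iii):** $\beta(b)\le2^{j-1}$ and $j<j_x$. Every member of $T^\circ\cap G$ owns an arc from $X_{x,j}$ to $b$. Put $N_G=4^r$, where $r$ is the number of such arcs with owners in $G$.
- **Case iv):** $\beta(b)\le2^{j-1}$ and $j>j_x$. Then $T\cap G$ meets every set $\omega(a,b)\subseteq G$ with $a\in X_{x,j-1}$. Let $N_G$ be the number of subsets of $G$ with this property.

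The set $T$ is determined by these intersections together with $T\setminus T^\circ$. Therefore
$$u(P)\le|P|^3+(|P|+1)^{5w\Delta}\,Y,\qquad\text{where}\quad Y=\sum_{(\alpha,\beta)}\prod_GN_G .\tag{3}$$
The number $Y$ depends only on the frame.

**The expectation of $Y$.** For a fixed pattern, the case of each group is not random, and the variables $N_G$ are independent. In Case iii),
$$\mathbb E\,N_G=(1+3\varepsilon_j)^{|X_{x,j}|}\le e^{3g\lambda_{x,j}} .$$
For fixed $x$ these exponents sum over $j<j_x$ to at most $6g$.

In Case iv), put $i=j-j_x\ge1$. Then $\varepsilon_j|X_{x,j-1}|/g=2\lambda_{x,j-1}\ge2^i$. A given $s$-element subset of $G$ contains none of the relevant owner sets with probability
$$\Big(1-\varepsilon_j\frac{s(s-1)}{g(g-1)}\Big)^{|X_{x,j-1}|}\le\exp\big(-2^is(s-1)/g\big).$$
We use the inequality
$$2^is(s-1)/g\;\ge\; i(s-1)-gi^22^{-i-2}.$$
It is clear for $s=0$. For $s\ge1$ it follows from $s(s-1)\ge(s-1)^2$ and the inequality of arithmetic and geometric means. Summing over the complements of the sets counted by $N_G$ gives
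$$\mathbb E\,N_G\le e^{\,i+gi^22^{-i-2}}\sum_s\binom gs e^{-is}\le\exp\big(i+gi^22^{-i-2}+ge^{-i}\big).$$
These exponents sum over $1\le i<h$ to at most $h^2/2+3g/2+g/(e-1)\le3g$.

Each pair $(x,j)$ belongs to at most $\Delta$ groups. So Cases iii) and iv) together contribute at most $e^{9w\Delta g}$ to $\prod_G\mathbb E\,N_G$. At most $2w\Delta$ groups are in Case ii), namely one for each target and $\Delta$ for each $x$. For large $h$ we obtain
$$\mathbb E\,Y\le(w+1)^{2w\Delta}\,e^{9w\Delta g}\,4^{w\Delta g}\le2^{16w\Delta g}.$$

**Finding the frame.** The variable $\Phi=2^{-17w\Delta g}Y+Y'$ has expectation less than 1 for large $h$. An outcome with $\Phi<1$ has $Y'=0$, which gives the first property. By (3) it also has the third, since $\log(|P|+1)=O(h)=O(g)$.

We find such an outcome by the method of conditional expectations (Alon and Spencer, 2016). Fix the owners arc by arc, each time choosing one of the $1+\binom g2$ values that does not increase the conditional expectation of $\Phi$. The arcs not yet fixed remain independent. So the conditional expectation of $N_G$ is a sum of at most $2^g$ explicit products over arcs, and that of $Y'$ is a sum of at most $m_h$ such products. All numbers are rationals with $m_h^{O(1)}$ bits. The total time is at most
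$$(w+1)^{2w\Delta}\,2^g\,m_h^{O(1)}=2^{O(m_h/h)}.\qquad∎$$

### 4.3 Proof of the second main theorem

**Part 1.** We list the ufg sets by increasing size. The candidates of size 2 are all two-element subsets of $P$. The candidates of size $m\ge3$ arise by adding one member to a ufg set of size $m-1$, with duplicates removed. By Lemma 3 every ufg set is a candidate. There are at most $|P|^2+|P|\,u(P)$ candidates in total.

Let $S$ be a candidate of size $m$, and let $N$ be the number of ufg sets of smaller size, all of which are already known. Put $d=\lceil\log(N+|P|+2)\rceil$. Then $2^d\ge u(S)+m+1$.

If $m>(\log m+2)d$, we reject $S$, which is correct by Theorem 1. Otherwise $m\le16d\log(16d)$, because $m/(\log m+2)$ is increasing and exceeds $d$ at that value. In this case we build $\Gamma(S,d)$, which has at most $2mn^22^{16d}=L^{O(1)}$ vertices. We add isolated vertices until the number $v$ of vertices is at least $2^{16d}$. Then $m\le\log v\log\log v$, and by Lemma 8 one oracle call decides whether $S$ is ufg.

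**Part 2.** Let the given graph have vertex set $V$ with $|V|=v$. Take the least admissible $h$ in Lemma 9 with $m_h\ge4k$. Then $m_h=O(k)$ and $\log m_h=\Theta(h)$. Since $k\le\log v\log\log v$, it follows that
$$m_h/h=O(\log v).$$
So the frame can be computed in time $v^{O(1)}$, and every layered sample over it has $v^{O(1)}$ ufg subsets.

Let $M$ be the set of main indices. Choose different $l_1,\dots,l_k\in M$ with intervals in $[0,w/2]$ and different $r_1,\dots,r_k\in M$ with intervals in $[w/2,w]$. For each $p\in M$ fix an arc $(a_p,b_p)$ that it owns. Use the tags $K=\{*\}\cup(M\times V)$, and for $t\in V$ write
$$a_p^t=(a_p,(p,t)),\qquad b_p^t=(b_p,(p,t)).$$
Assign the owners of tagged arcs as follows.

- A *choice arc* $(a_p^t,b_p^t)$ is owned by $p$ alone.
- A *conflict arc* has no owner. These are the arcs $(a_{l_i}^t,b_{r_{i'}}^{t'})$ for which either $i=i'$ and $t\ne t'$, or $i\ne i'$ and $tt'$ is not an edge of the graph.
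- Every other tagged arc keeps all owners of its arc in the frame.

This defines a layered sample $P$, computable in time $v^{O(1)}$.

Suppose that $t_1,\dots,t_k$ form a clique. Put $t(l_i)=t(r_i)=t_i$, and choose $t(p)\in V$ arbitrarily for the other main members. Let $E$ consist of the choice arcs $(a_p^{t(p)},b_p^{t(p)})$. No arc from a tail of $E$ to a head of $E$ is a conflict arc. By Lemma 5, some ufg subset of $P$ contains $M$.

Conversely, let $T\supseteq M$ be ufg with witness $q$, and let $p\in M$. By the first part of Lemma 5, $p$ has no negative pair. Every arc of $p$ in the frame has a second owner in $M$. By (1), every side pair of $p$ therefore lies in another member of $T$. The same holds for every tagged arc of $p$ other than its choice arcs. So $q$ contains a choice arc $(a_p^{t(p)},b_p^{t(p)})$ for some $t(p)\in V$.

For all $i$ and $i'$ we have $\pi(b_{l_i})\le w/2\le\pi(a_{r_{i'}})$. Since $o\subseteq q$, transitivity gives
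$$\big(a_{l_i}^{t(l_i)},\,b_{r_{i'}}^{t(r_{i'})}\big)\in q\subseteq\bigcup T .$$
This arc has an owner, so it is not a conflict arc. Hence $t(l_i)=t(r_i)$ for every $i$, and these $k$ vertices are pairwise adjacent. ∎
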